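# Precision matrix estimation with missing observations and no condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** Known guarantees for estimating a precision matrix from incomplete data deteriorate with its condition number. We show that this is unavoidable for every method built on the inverse probability weighted covariance matrix. We then remove the dependence for walk-summable Gaussian graphical models. Suppose that each entry of $m$ samples in dimension $n$ is observed independently with probability $q$. For bounded degree, the minimax error in the normalized precision matrix has order
$$\min\Big\{1,\ \Big(\frac{\log n}{mq^4}\Big)^{1/2},\ \Big(\frac{\log n}{mq^2}\Big)^{1/4}\Big\},$$
and recovering a graph with edges of strength at least $\kappa$ takes order $\log n/(q^2\kappa^2(q^2+\kappa^2))$ samples. Both rates are attained by convex programs of polynomial size. For precision matrices of factor width $w$, the large-sample cost of missingness is a factor of order $q^{-2w}$.

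**Keywords** Missing data · Gaussian graphical model · Walk-summability · Factor width · Minimax rate

## 1 Introduction

Let $\xi_1,\dots,\xi_m\in\mathbb R^n$ be independent draws from $\mathcal N(0,\Sigma)$, and let $\Theta=\Sigma^{-1}$. The graph of $\Theta$ joins $i$ and $j$ when $\Theta_{ij}\ne0$, and the *strength* of this edge is $|\Theta_{ij}|/(\Theta_{ii}\Theta_{jj})^{1/2}$. We measure the error of an estimator by the scale-free loss
$$L(\hat\Theta,\Theta)=\max_{i,j}\frac{|\hat\Theta_{ij}-\Theta_{ij}|}{(\Theta_{ii}\Theta_{jj})^{1/2}}.$$
The entry $\xi_{ki}$ is seen only when $\delta_{ki}=1$. The mask $\delta\in\{0,1\}^{m\times n}$ is known and independent of the samples. We call it Bernoulli($q$) if its entries are independent with mean $q\in(0,1]$.

The usual approach starts from an inverse probability weighted (IPW) covariance matrix, such as
$$s_{ij}=\frac{\sum_k\delta_{ki}\delta_{kj}\xi_{ki}\xi_{kj}}{\sum_k\delta_{ki}\delta_{kj}}\tag{1.1}$$
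(Kolar and Xing 2012; Lounici 2014). This matrix can be indefinite, in which case the graphical lasso may have no solution. Zhang and Yang (2023) restore existence with a Frobenius norm constraint. Statistical guarantees for IPW methods involve norms of $\Sigma$ and $\Theta$, or incoherence constants (Loh and Wainwright 2012; Fan et al. 2019; Park et al. 2020; Zheng and Allen 2022). They say little about strongly dependent variables, such as a random walk, a Gaussian free field, or an autoregression near a unit root.

With complete data, good conditioning is known to be unnecessary. Misra et al. (2020) recover a graph of maximum degree $d$ and minimum strength $\kappa$ from $O(d\kappa^{-2}\log n)$ samples in time $n^{O(d)}$. Kelner et al. (2020) use $O(d\kappa^{-4}\log n)$ samples and polynomial time for *walk-summable* models. These are the models in which $\Theta$ stays positive definite when every off-diagonal entry is replaced by $-|\Theta_{ij}|$ (Malioutov et al. 2006). They include all trees, all attractive models and all strictly diagonally dominant models.

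Both methods regress on many variables that are observed together. Running the first on complete cases would multiply its sample size by $q^{-(2d+1)}$. In this paper, we determine what missingness really costs for walk-summable models. Put
$$\varepsilon_r=\Big(\frac{\log n}{mq^r}\Big)^{1/2},\qquad \psi=\min\{1,\ \varepsilon_4,\ \varepsilon_2^{1/2}\}.$$
The main results are the following.

- *Optimal rates.* For walk-summable models of any fixed maximum degree $d\ge3$, the minimax rate under $L$ is $\psi$. The number of samples that is necessary and sufficient for graph recovery has order
$$\frac{\log n}{q^2\kappa^2(q^2+\kappa^2)}.\tag{1.2}$$
Thus missingness costs a factor $q^{-4}$ when $q\ge\kappa$, and the familiar dependence $q^{-2}$ returns only when $q\le\kappa$. Neither exponent depends on $d$ (Theorems 3.1 and 4.1).
- *Arbitrary degrees and masks.* The upper bound is $C\sqrt\tau\,\psi$, where the *load* $\tau$ is at most $d+1$ and can be bounded even for dense graphs. There are corresponding bounds for every fixed mask. It is enough that each pair of variables is often observed together.
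- *Wider factors.* If $\Theta$ is a sum of rank-one terms on $w$ variables each, the optimal large-sample rate at bounded load is $\varepsilon_{2w}$. The upper bound covers decomposable models and Bayesian networks of bounded in-degree.
- *Failure of IPW.* No function of the mask and the matrix (1.1) is uniformly consistent, even for autoregressions on three variables (Proposition 4.1). No penalty, projection or side constraint can repair this.

To our knowledge, these are the first rates for incomplete data in this class that are free of the condition number. At $q=1$, the sample size $O(\tau\kappa^{-2}\log n)$ also improves the bound of Kelner et al. (2020).

Several earlier ideas are used. Kelner et al. (2020) observed, through effective resistances, that suitable two-variable contrasts in a walk-summable model have small variance. Our first estimator combines neighborhood regression (Meinshausen and Bühlmann 2006) with a relative-error version of the positive semidefinite correction of Datta and Zou (2017). The second is a lifted version of CLIME (Cai et al. 2011), self-tuned in the manner of Gautier and Tsybakov (2011).

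Section 2 introduces the model classes and two tools. Section 3 gives the estimators and their analysis, Sect. 4 gives the lower bounds, and Sect. 5 concludes. Three proofs are deferred to the Appendix.

We write $e_i$ for the coordinate vectors and $|v|_x=(v^Txv)^{1/2}$ for $x\succeq0$. For $A\subseteq\{1,\dots,n\}$, $v_A$ is a subvector and $x_A$ a principal submatrix. Objects indexed by $A$ are padded with zeros when needed. A vector is $w$-sparse if it has at most $w$ nonzero entries. The constants $C,c>0$ are absolute, and $c_w>0$ depends only on $w$.

## 2 Tools and definitions

### 2.1 Factor width and load

**Definition 2.1** Let $w\ge2$ and $\tau\ge1$. A positive definite matrix $\Theta$ belongs to $\mathcal W_w(\tau)$ if it is a finite sum $\Theta=\sum_a u_au_a^T$ with $w$-sparse *factors* $u_a$ such that, for every $i$,
$$\tau_i:=\sum_{a:\,u_{ai}\ne0}|u_a|_\Sigma^2\le\tau .$$
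We call $\tau_i$ the load of variable $i$.

The least possible $w$ is the factor width of Boman et al. (2005). The class is invariant under rescaling of the variables, and it places no bound on the condition number of the correlation matrix.

Let $U$ have columns $u_a$. Then $U^T\Sigma U$ is an orthogonal projection of rank $n$, so
$$\Big|\sum_ac_au_a\Big|_\Sigma^2\le\sum_ac_a^2\quad\text{for all real }c_a.\tag{2.1}$$
In particular, each factor contributes at most one to a load. Also $\sum_a|u_a|_\Sigma^2=n$, so the average load is at most $w$. If $\Theta$ is invariant under a transitive permutation group, averaging the factorization over the group gives $\tau\le w$, whatever the degree.

**Lemma 2.1**

(a) *A walk-summable $\Theta$ of maximum degree $d$ belongs to $\mathcal W_2(d+1)$.*

(b) *The precision matrix of a Gaussian Bayesian network with at most $w-1$ parents and $d$ children per node belongs to $\mathcal W_w(d+1)$. So does every $\Theta$ whose graph is chordal, with maximum degree $d$ and cliques of size at most $w$.*

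**Proof** By (2.1), it suffices to place each variable in at most $d+1$ factors.

(a) Rescale so that $\Theta_{ii}=1$. Let $P$ have zero diagonal and off-diagonal entries $|\Theta_{ij}|$. Its spectral radius is less than one, so $\omega=\sum_{t\ge0}P^t\mathbf 1$ is positive and $P\omega<\omega$. For each edge $\{i,j\}$ take the factor
$$|\Theta_{ij}|^{1/2}\big((\omega_j/\omega_i)^{1/2}e_i+\operatorname{sgn}(\Theta_{ij})(\omega_i/\omega_j)^{1/2}e_j\big).$$
The remainder is diagonal with entries $1-(P\omega)_i/\omega_i>0$, which gives one more factor per variable.

(b) If the structural equations are $\xi_j=\sum_ib_{ji}\xi_i+\sigma_jz_j$ with independent standard normal $z_j$, take $u_j=(e_j-\sum_ib_{ji}e_i)/\sigma_j$. A perfect elimination ordering represents a chordal model as such a network. □

### 2.2 Local covariance matrices

Fix the mask. For a set $A$ of variables, let $R_A$ be the set of samples in which all of $A$ is observed. Define
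$$m_A=|R_A|,\qquad s^A=\frac1{m_A}\sum_{k\in R_A}(\xi_k)_A(\xi_k)_A^T,\qquad N_r=\min_{|A|=r}m_A .$$
All entries of $s^A$ are computed from the same samples. This distinguishes it from a submatrix of (1.1), and makes it accurate in directions of small variance.

**Lemma 2.2** *There is an absolute constant $C_0\ge1$ with the following property. Put $\eta_r=C_0(r\log n/N_r)^{1/2}$. If $\eta_r\le1/2$, then with probability at least $1-1/(2n)$,*
$$(1-\eta_r)\Sigma_A\preceq s^A\preceq(1+\eta_r)\Sigma_A\quad\text{for all }|A|=r.\tag{2.2}$$

**Proof** The singular values of an $m_A\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt{m_A}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Take $t^2=2\log(4n^{r+1})$ and a union bound over $A$. □

### 2.3 A polarization inequality

Fix $i$. For $x\succeq0$ with positive diagonal and $\beta\in\mathbb R^n$ with $\beta_i=1$, define the convex function
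$$\Omega_{x,i}(\beta)=x_{ii}+2\sum_{j\ne i}\beta_jx_{ij}+\Big(\sum_{j\ne i}|\beta_j|x_{jj}^{1/2}\Big)^2 .$$
The next lemma controls the variance of a regression residual by two-variable marginals alone.

**Lemma 2.3**

(a) *$\Omega_{x,i}(\beta)$ is the minimum of $\sum_a\pi_a|v_a|_x^2$ over all representations of $\beta$ as a convex combination $\sum_a\pi_av_a$ of vectors $v_a=e_i+c_ae_{j(a)}$ with $j(a)\ne i$.*

(b) *If a symmetric matrix $y$ satisfies $|v^T(y-x)v|\le\eta|v|_x^2$ for all 2-sparse $v$, then*
$$|\beta^T(y-x)\beta|\le2\eta\,\Omega_{x,i}(\beta).$$

**Proof** (a) We have
$$\sum_a\pi_a|v_a|_x^2=x_{ii}+2\sum_{j\ne i}\beta_jx_{ij}+\sum_a\pi_ac_a^2x_{j(a)j(a)} .$$
By Jensen's inequality and the triangle inequality, the last sum is at least $(\sum_{j\ne i}|\beta_j|x_{jj}^{1/2})^2$. Equality holds with one vector for each nonzero $\beta_j$, $j\ne i$, taking $\pi_j\propto|\beta_j|x_{jj}^{1/2}$ and $c_j=\beta_j/\pi_j$. The case $\beta=e_i$ is trivial.

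(b) Take an optimal representation. For every symmetric $M$,
$$\beta^TM\beta=\sum_a\pi_av_a^TMv_a-\frac12\sum_{a,b}\pi_a\pi_b(v_a-v_b)^TM(v_a-v_b).$$
The $i$th coordinate cancels in $v_a-v_b$, so all vectors on the right are 2-sparse. Apply the identity with $M=y-x$ and then with $M=x$:
$$|\beta^T(y-x)\beta|\le\eta\Big(\sum_a\pi_a|v_a|_x^2+\frac12\sum_{a,b}\pi_a\pi_b|v_a-v_b|_x^2\Big)=\eta\big(2\Omega_{x,i}(\beta)-|\beta|_x^2\big).\quad\square$$

## 3 Convex estimators

The first estimator uses only pairs of variables and does not need to know $\tau$.

> **Algorithm 1** (pairs)
>
> **Input** The matrices $s^A$ with $|A|=2$. Set $\eta=\eta_2$.
>
> **Step 1.** Find $x\succeq0$ such that $(1-\eta)x_A\preceq s^A\preceq(1+\eta)x_A$ for all pairs $A$. If there is none, return $0$.
>
> **Step 2.** For each $i$, minimize $|\beta|_x^2+6\eta\,\Omega_{x,i}(\beta)$ subject to $\beta_i=1$. Let $\hat\beta^i$ be a minimizer and $\nu_i$ the minimum.
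>
> **Step 3.** Return the matrix $\hat\Theta$ with columns $\hat\beta^i/\nu_i$.

The second estimator uses sets of up to $2w\le n$ variables. Let $A$ and $B$ range over the sets of size $w$, and let $g_{AB}$ be the $A\times B$ block of $s^{A\cup B}$. Then $g_{BA}=g_{AB}^T$. These blocks need not come from one common matrix.

We represent a column of $\Theta$ as the sum $\bar\alpha=\sum_B\alpha_B$ of a family $\alpha=(\alpha_B)$ with $\alpha_B\in\mathbb R^B$. Define
$$\|\alpha\|=\sum_B|\alpha_B|_{s^B},\qquad r_i(\alpha)=\max_A\Big|\sum_Bg_{AB}\alpha_B-(e_i)_A\Big|_{(s^A)^{-1}} .$$

> **Algorithm 2** (sets of size $2w$)
>
> **Input** The blocks $g_{AB}$ and a bound $\tau$. Set $\mu=\sqrt\tau/\eta_{2w}$.
>
> **Step 1.** For each $i$, find a minimizer $\hat\alpha^i$ of $J_i(\alpha)=\|\alpha\|+\mu\,r_i(\alpha)$.
>
> **Step 2.** Return the matrix $\hat\Theta$ with columns $\sum_B\hat\alpha^i_B$.

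Either output may be replaced by its symmetric part, which does not increase $L$.

### 3.1 Convergence analysis

In Propositions 3.1 and 3.2 and in Lemma 3.1, the mask is fixed and arbitrary.

**Proposition 3.1** *Let $\Theta\in\mathcal W_2(\tau)$ and $\eta_2\le1/6$. With probability at least $1-1/n$, Algorithm 1 satisfies $L(\hat\Theta,\Theta)\le8(\tau\eta_2)^{1/2}$.*

**Proof** Work on the event (2.2) with $r=2$. Then $\Sigma$ is feasible in Step 1. For every 2-sparse $v$, the matrix $x$ found there satisfies
$$\frac{1-\eta}{1+\eta}|v|_x^2\le|v|_\Sigma^2\le\frac{1+\eta}{1-\eta}|v|_x^2 .$$
Hence $|v^T(\Sigma-x)v|\le3\eta|v|_x^2$ and $|v|_x^2\le2|v|_\Sigma^2$. Fix $i$. Lemma 2.3(b) gives
$$\big||\beta|_\Sigma^2-|\beta|_x^2\big|\le6\eta\,\Omega_{x,i}(\beta)\quad\text{whenever }\beta_i=1.\tag{3.1}$$

Let $\beta^*=\Theta e_i/\Theta_{ii}$. It is the convex combination of the vectors $v_a=u_a/u_{ai}$, over $a$ with $u_{ai}\ne0$, with weights $\pi_a=u_{ai}^2/\Theta_{ii}$. By Lemma 2.3(a),
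$$\Omega_{x,i}(\beta^*)\le2\sum_a\pi_a|v_a|_\Sigma^2\le2\tau/\Theta_{ii}.$$
Put $h=24\tau\eta$. Applying (3.1) to $\hat\beta^i$ and to $\beta^*$, we obtain
$$|\hat\beta^i|_\Sigma^2\le\nu_i\le|\beta^*|_\Sigma^2+12\eta\,\Omega_{x,i}(\beta^*)\le(1+h)/\Theta_{ii}.$$

The vector $\Delta=\hat\beta^i-\beta^*$ has $\Delta_i=0$, and $\Sigma\beta^*=e_i/\Theta_{ii}$. Therefore $|\hat\beta^i|_\Sigma^2=1/\Theta_{ii}+|\Delta|_\Sigma^2$. It follows that $1\le\nu_i\Theta_{ii}\le1+h$ and, by the Cauchy–Schwarz inequality,
$$|\Delta_j|\le\Theta_{jj}^{1/2}|\Delta|_\Sigma\le(h\Theta_{jj}/\Theta_{ii})^{1/2}.$$
Finally,
$$\hat\Theta_{ji}-\Theta_{ji}=\frac{\Delta_j}{\nu_i}+\Theta_{ji}\Big(\frac1{\nu_i\Theta_{ii}}-1\Big),$$
so $L\le\sqrt h+h/(1+h)\le\frac32\sqrt h\le8(\tau\eta)^{1/2}$. □

To analyze Algorithm 2, choose for each factor a set $B(a)$ of size $w$ containing its support, and put
$$\alpha^i_B=\sum_{a:\,B(a)=B}u_{ai}u_a .$$
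Then $\sum_B\alpha^i_B=\Theta e_i$. The essential point is that the residual of this family is small regardless of the load and the conditioning.

**Lemma 3.1** *Let $\Theta\in\mathcal W_w(\tau)$ and $\eta_{2w}\le1/2$. With probability at least $1-1/n$, for all $i$,*
$$\|\alpha^i\|\le(2\tau\Theta_{ii})^{1/2},\qquad r_i(\alpha^i)\le C\eta_{2w}\Theta_{ii}^{1/2}.$$

**Proof** See Appendix 6.1. □

**Proposition 3.2** *Let $\Theta\in\mathcal W_w(\tau)$ and $\eta_{2w}\le1/2$. With probability at least $1-1/n$, Algorithm 2 satisfies $L(\hat\Theta,\Theta)\le C\sqrt\tau\,\eta_{2w}$.*

**Proof** Since $g_{BA}=g_{AB}^T$, any two families $\alpha$ and $\gamma$ satisfy
$$\bar\alpha_j-\bar\gamma_i=\sum_A\gamma_A^T\Big(\sum_Bg_{AB}\alpha_B-(e_i)_A\Big)-\sum_B\alpha_B^T\Big(\sum_Ag_{BA}\gamma_A-(e_j)_B\Big).$$
Consequently,
$$|\bar\alpha_j-\bar\gamma_i|\le\|\gamma\|\,r_i(\alpha)+\|\alpha\|\,r_j(\gamma)\le J_i(\alpha)J_j(\gamma)/\mu .$$
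Take $\alpha=\hat\alpha^i$ and $\gamma=\alpha^j$, so that the left side is $|\hat\Theta_{ji}-\Theta_{ji}|$. On the event of Lemma 3.1, $J_i(\hat\alpha^i)\le J_i(\alpha^i)\le C(\tau\Theta_{ii})^{1/2}$ for every $i$. Hence $L\le C\tau/\mu=C\sqrt\tau\,\eta_{2w}$. □

**Theorem 3.1** *Let the mask be Bernoulli($q$) and $n\ge2w$. There are estimators, depending only on the observed data, $w$ and $\tau$, for which each of the following holds with probability at least $1-2/n$.*

(a) *If $w=2$ and $\Theta\in\mathcal W_2(\tau)$, then $L(\hat\Theta,\Theta)\le C\sqrt\tau\,\psi$.*

(b) *If $\Theta\in\mathcal W_w(\tau)$, then $L(\hat\Theta,\Theta)\le C\sqrt{w\tau}\,\varepsilon_{2w}$.*

(c) *If $w=2$, $\Theta\in\mathcal W_2(\tau)$ and all edges have strength at least a known $\kappa$, then thresholding the estimator in (a) recovers the graph, provided that*
$$m\ge C\min\Big\{\frac{\tau}{q^4\kappa^2},\ \frac{\tau^2}{q^2\kappa^4}\Big\}\log n .$$

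**Proof** We claim that for each $r$, with probability at least $1-1/n$,
$$\min\{1,\eta_r\}\le C\sqrt r\,\varepsilon_r.\tag{3.2}$$
This is trivial if $mq^r<8(r+1)\log n$. Otherwise, Chernoff's inequality gives $\mathbb P(N_r<mq^r/2)\le n^re^{-mq^r/8}\le1/n$.

(a) Let $\hat\psi=\min\{\eta_4,\eta_2^{1/2}\}$. If $\hat\psi>1/3$, return $0$, whose loss is one. Otherwise run Algorithm 2 if $\hat\psi=\eta_4$, and Algorithm 1 if not. The choice depends only on the mask. By Propositions 3.1 and 3.2, $L\le C\sqrt\tau\min\{1,\hat\psi\}$ with conditional probability at least $1-1/n$. Apply (3.2) with $r=4$ if $\varepsilon_4\le\varepsilon_2^{1/2}$, and with $r=2$ otherwise.

(b) Run Algorithm 2 if $\eta_{2w}\le1/2$, return $0$ otherwise, and apply (3.2) with $r=2w$.

(c) The assumption gives $L\le\kappa/4$. Then $|\hat\Theta_{ij}|/(\hat\Theta_{ii}\hat\Theta_{jj})^{1/2}$ is at most $\kappa/3$ for non-edges and at least $3\kappa/5$ for edges. Threshold it at $\kappa/2$. □

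### 3.2 Implementation details

- *Size.* Step 1 of Algorithm 1 is a semidefinite program with $O(n^2)$ constraints. Algorithm 2 consists of second-order cone programs of size $n^{O(w)}$. Neither size depends on the degree, and conditioning affects only the number of digits that must be carried.
- *Accuracy.* Up to constants, the proofs tolerate objective values within a factor $1+\eta$ of the optimum in Algorithm 1, and within a factor $2$ in Algorithm 2. Doubling $C_0$ makes $\Sigma$ strictly feasible in Step 1 of Algorithm 1.
- *Relation to the lasso.* Substitute $\beta_j=-(1+6\eta)b_j$ for $j\ne i$, and set $b_i=0$. Step 2 of Algorithm 1 then minimizes
$$b^Txb-2b^Txe_i+6\eta\Big(\sum_j|b_j|x_{jj}^{1/2}\Big)^2.$$
It is a standardized lasso with a squared penalty, followed by multiplication by $1+6\eta$.

The outputs above need not be positive definite. The local matrices also give a positive definite estimator, through a likelihood that needs no penalty or side constraint:
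$$\min_{y^A\succeq0}\ -\log\det\Big(\sum_{|A|=w}y^A\Big)+\sum_{|A|=w}\langle s^A,y^A\rangle,\tag{3.3}$$
where $y^A$ is indexed by $A\times A$. The following bound holds for every load. It adapts an argument that Soloff et al. (2020) gave for attractive models with complete data.

**Proposition 3.3** *If $N_w\ge w$, then (3.3) almost surely has a solution. Let $\hat x=\sum_A\hat y^A$. If $\Theta$ has factor width at most $w$ and $\eta_w\le1/2$, then with probability at least $1-1/n$,*
$$n^{-1}\operatorname{tr}(\Theta\hat x^{-1}+\Sigma\hat x)-2\le3\eta_w .$$

**Proof** All $s^A$ are almost surely positive definite, so the sublevel sets are compact. Optimality under a common rescaling of the $\hat y^A$ gives $\sum_A\langle s^A,\hat y^A\rangle=n$. Optimality under adding $tuu^T$ to $\hat y^A$, $t\ge0$, gives $u^T\hat x^{-1}u\le u^Ts^Au$ for $u$ supported in $A$. On the event (2.2), these imply $\operatorname{tr}(\Sigma\hat x)\le n/(1-\eta_w)$ and
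$$\operatorname{tr}(\Theta\hat x^{-1})\le(1+\eta_w)\sum_a|u_a|_\Sigma^2=(1+\eta_w)n.\quad\square$$

## 4 Lower bounds

In this section the mask is Bernoulli($q$), and estimators have no computational restriction.

### 4.1 Optimality of the rates

The hard models contain two groups of $w$ variables that interact only through their sums. Each sum is nearly invisible unless its whole group is observed.

**Theorem 4.1** *Let $w\ge2$ and $n\ge32w$.*

(a) *For every estimator there is $\Theta\in\mathcal W_w(w+2)$, of maximum degree $2w-1$, such that with probability at least $1/2$,*
$$L(\hat\Theta,\Theta)\ge c_w\min\{1,\ \varepsilon_{2w},\ \varepsilon_2^{1/2}\}.$$
*For $w=2$, this $\Theta$ can be taken walk-summable.*

(b) *Let $\kappa\le1/8$ and $m\le c\log n/(q^2\kappa^2(q^2+\kappa^2))$. Every graph estimator fails with probability at least $1/2$ on some walk-summable model of maximum degree $3$ whose edges have strength at least $\kappa$.*

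For $w=2$, the minimum in (a) is $\psi$. Together with Lemma 2.1 and Theorem 3.1, this proves the rate $\psi$ and the sample complexity (1.2). For general $w$, the minimum equals $\varepsilon_{2w}$ once $m\ge q^{2-4w}\log n$, which matches Theorem 3.1(b).

**Proof** *The models.* Fix $0<\theta\le1/4$ and let $h=\mathbf 1/\sqrt w\in\mathbb R^w$. A *group* is a vector $Sh+Z$, where $S\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,(I-hh^T)/(2\theta))$ are independent. A *cell* consists of two groups on disjoint coordinate sets $G_1,G_2$, with $Z_1$, $Z_2$ and $(S_1,S_2)$ independent. The cell is *uncoupled* if $S_1,S_2$ are independent, and *coupled* if they are jointly Gaussian with correlation $-\theta$.

Let $h_1,h_2$ be the copies of $h$ on $G_1,G_2$. Put $H=h_1h_1^T+h_2h_2^T$ and $\theta'=\theta/(1-\theta^2)$. An uncoupled cell has precision matrix $2\theta I+(1-2\theta)H$. A coupled cell has precision matrix
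$$
\begin{aligned}
&2\theta(I-H)+\frac{H}{1-\theta^2}+\theta'(h_1h_2^T+h_2h_1^T)\\
&\qquad=(2\theta-\theta')I+\Big(\frac1{1-\theta^2}-2\theta\Big)H+\frac{\theta'}w\sum_{i\in G_1,\,j\in G_2}(e_i+e_j)(e_i+e_j)^T .
\end{aligned}
$$
Here $2\theta-\theta'>0$, and the coefficient of $H$ on the second line lies in $[1/2,1]$.

In both matrices, each variable lies in at most $w+2$ factors, all $w$-sparse. Diagonal entries are at most one, and nonzero off-diagonal entries are at least $\theta/w$. For $w=2$ both matrices are strictly diagonally dominant, hence walk-summable.

Take $b=\lfloor n/(2w)\rfloor\ge16$ independent cells, and let the remaining coordinates be independent standard normals. For $1\le l\le b$, let $P_l$ be the law of the observed data when only cell $l$ is coupled. Let $P_0$ be the law when none is.

*The information in one sample.* Suppose that a set $O$ of $j\ge1$ coordinates of a group is observed. Its covariance matrix $\Sigma_O$ has the eigenvector $h_O$, with eigenvalue $j/w+(1-j/w)/(2\theta)$. Thus
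$$\varphi(j):=h_O^T\Sigma_O^{-1}h_O=\frac{2\theta j}{2\theta j+w-j}.$$
Set $\varphi(0)=0$. Then $\varphi(w)=1$, and $\varphi(j)\le2\theta j$ for $j<w$. For a binomial $j$ with parameters $w$ and $q$, it follows that $\mathbb E\varphi(j)\le q^w+2w\theta q$.

Now let the observed sets in the two groups be $O_1,O_2$, of sizes $j_1,j_2$. Coupling leaves both marginals unchanged and adds the cross-covariance $-\theta h_{O_1}h_{O_2}^T$. This has rank at most one, with squared canonical correlation $\theta^2\varphi(j_1)\varphi(j_2)$. The Kullback–Leibler divergence of the coupled law from the uncoupled law is therefore
$$-\tfrac12\log\big(1-\theta^2\varphi(j_1)\varphi(j_2)\big)\le\theta^2\varphi(j_1)\varphi(j_2).$$
Averaging over the mask and summing over the samples gives
$$\mathrm{KL}(P_l\,\|\,P_0)\le m\theta^2(q^w+2w\theta q)^2.\tag{4.1}$$

*Fano's inequality.* Suppose that the right side of (4.1) is at most $\frac14\log b$. For uniform $l$, every procedure then misidentifies $l$ with probability at least $1-\frac14-\log2/\log b\ge\frac12$. The graph determines $l$, and so does any estimate with $L<\theta/(2w)$.

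For (a), choose $\theta$ to be a sufficiently small multiple, depending on $w$, of $\min\{1,\varepsilon_{2w},\varepsilon_2^{1/2}\}$. For (b), choose $w=2$ and $\theta=2\kappa$. □

### 4.2 The IPW matrix loses the graph

Model 1 in the simulations of Zhang and Yang (2023) has $\Sigma_{ij}=\rho^{|i-j|}$ with $\rho=0.7$. Take $n=3$ and let $\rho$ vary. Denote this model by $Q_\rho$, and let $Q'_\rho$ be the model with the first two variables exchanged. Their graphs are different paths, with edge strengths at least $1/2$ for $\rho\ge0.6$.

**Proposition 4.1** *Let $0<q<1$. Let $E$ be the event that each of the six sets of size one or two is the observed set of at least two samples. Let $s$ be the matrix (1.1), with or without centering each variable at the mean of its observed values. For every $m$ and every graph estimator that depends only on $(\delta,s)$,*
$$\liminf_{\rho\to1}\big(Q_\rho(\text{error})+Q'_\rho(\text{error})\big)\ge\mathbb P(E).$$

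**Proof** See Appendix 6.2. □

Since $\mathbb P(E)\to1$ as $m\to\infty$, no such estimator is uniformly consistent. This applies to all three estimators compared by Zhang and Yang (2023). In contrast, the proof of Proposition 3.1 shows that Algorithm 1 separates the two models once the $2\times2$ local matrices have a fixed relative accuracy. That takes $O(q^{-2})$ samples, uniformly in $\rho\in[0.6,1)$.

### 4.3 The role of the load

For fixed $q$, the factor $\sqrt\tau$ in Theorem 3.1(a) cannot be reduced.

**Proposition 4.2** *Let $\tau\ge5$, $m\ge\tau\log n$ and $n\ge\max\{64,m^3\}$. For every $q$ and every estimator, there is $\Theta\in\mathcal W_2(\tau)$ such that $L(\hat\Theta,\Theta)\ge\frac1{200}(\tau\log n/m)^{1/2}$ with probability at least $1/4$.*

**Proof** See Appendix 6.3. □

## 5 Conclusion

Walk-summable precision matrices can be estimated from incomplete data at any condition number. One must keep the local covariance matrices separate, because merging them into an IPW matrix can erase the graph. At bounded load, and in particular at bounded degree, we obtained the optimal dependence on the sample size, the dimension, the observation probability and the edge strength.

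Three questions remain open. We have not determined the joint dependence on $\tau$ and $q$ when both vary. We do not know whether the powers of $\tau$ in Theorem 3.1(c) are needed for graph recovery. For $w\ge3$, our bounds match only when $m\ge q^{2-4w}\log n$.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Since $\eta_w\le\eta_{2w}\le1/2$, Lemma 2.2 gives $\frac12\Sigma_A\preceq s^A\preceq2\Sigma_A$ for all $|A|=w$, with probability at least $1-1/(2n)$. On this event, the Cauchy–Schwarz inequality and $\sum_au_{ai}^2=\Theta_{ii}$ give
$$\|\alpha^i\|\le\sqrt2\sum_a|u_{ai}|\,|u_a|_\Sigma\le(2\tau\Theta_{ii})^{1/2}.$$

For the residual, write $N=N_{2w}$. Fix $i$, a set $A$ of size $w$, and $v\in\mathbb R^A$ with $|v|_\Sigma=1$. Define the deterministic quantities
$$c_{ka}=\frac{u_{ai}\,\mathbf 1\{k\in R_{A\cup B(a)}\}}{m_{A\cup B(a)}},\qquad z_k=\sum_ac_{ka}u_a .$$
Then
$$v^T\sum_Bg_{AB}\alpha_B^i=\sum_{k=1}^m(v^T\xi_k)(z_k^T\xi_k).\tag{6.1}$$
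Since $\sum_kz_k=\Theta e_i$, the mean of (6.1) is $v^Te_i$. By (2.1), $|z_k|_\Sigma^2\le\sum_ac_{ka}^2$. Using $m_{A\cup B(a)}\ge N$, we obtain
$$\sum_k|z_k|_\Sigma^2\le\frac{\Theta_{ii}}N,\qquad\max_k|z_k|_\Sigma^2\le\frac{\Theta_{ii}}{N^2}.$$

The terms of (6.1) are independent, and the $k$th has sub-exponential norm at most $C|z_k|_\Sigma$. By Bernstein's inequality (Vershynin 2018, Lemma 2.7.7 and Theorem 2.8.1), the sum differs from its mean by at most
$$C\Theta_{ii}^{1/2}\big(\sqrt{t/N}+t/N\big),$$
except with probability $2e^{-t}$.

Take $t=\log(4\cdot5^wn^{w+2})\le Cw\log n$, which is at most $CN$. Apply a union bound over $i$, over $A$, and over a $\frac12$-net of $\{v\in\mathbb R^A:|v|_\Sigma=1\}$ with at most $5^w$ points. With probability at least $1-1/(2n)$,
$$\Big|\sum_Bg_{AB}\alpha^i_B-(e_i)_A\Big|_{\Sigma_A^{-1}}\le C\eta_{2w}\Theta_{ii}^{1/2}\quad\text{for all }i\text{ and }A .$$
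The claim follows because $(s^A)^{-1}\preceq2\Sigma_A^{-1}$. □

### 6.2 Proof of Proposition 4.1

We use the following fact (Alexandrova et al. 1999). Suppose that smooth maps from $\mathbb R^m$ to $\mathbb R^m$ converge locally uniformly, together with their first derivatives, to a map whose Jacobian is nonzero almost everywhere. Then the images of an absolutely continuous probability measure converge in total variation.

Fix a mask in $E$. Under $Q_\rho$, write
$$\xi_k=z_k(\rho,1,\rho)+(1-\rho^2)^{1/2}(\zeta_k,0,\zeta_k')$$
with independent standard normals $z_k,\zeta_k,\zeta'_k$. Given $\zeta$ and $\zeta'$, the six distinct entries of $s$ form a quadratic polynomial map $F_\rho(z)$. As $\rho\to1$, its coefficients converge to those of the map $F$ that computes $s$ from the data $\xi_k=z_k(1,1,1)$.

For each of the six sets $A$, choose two samples $k,k'$ with observed set $A$. Moving $z$ in the direction $e_k-e_{k'}$ leaves all observed means unchanged. The derivative of $F_{ij}$ in this direction is $2(z_k-z_{k'})/m_{\{i,j\}}$ if $\{i,j\}\subseteq A$, and zero otherwise.

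These derivatives form a $6\times6$ matrix that is triangular with respect to inclusion. Hence $F$ has rank six wherever the coordinates of $z$ are distinct. Append $m-6$ linear coordinates to $F$ so that its Jacobian is a nonzero polynomial, and append the same coordinates to $F_\rho$.

By the quoted fact, the law of $F_\rho(z)$ converges in total variation to that of $F(z)$. Dominated convergence removes the conditioning on $\zeta,\zeta'$. The same limit is obtained under $Q'_\rho$. Thus, for each of the finitely many masks in $E$, the two conditional error probabilities sum to at least $1-o(1)$. □

### 6.3 Proof of Proposition 4.2

We use a mixture over hidden neighborhoods, as in Ren et al. (2015). It suffices to treat complete data, since the mask can be simulated. Put
$$\theta=\tfrac15(\log n/m)^{1/2},\qquad\theta'=\frac\theta{1-\theta^2},\qquad p=\big\lfloor(\tau m/\log n)^{1/2}\big\rfloor .$$
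Then $1\le p\le m$, $p\theta^2\le1/25$ and $p^2\theta^2\le\tau/25$.

Let $z$ be standard normal in $\mathbb R^n$. For $S\subseteq\{2,\dots,n\}$ of size $p$, define a sample whose $j$th coordinate is $\theta z_1+(1-\theta^2)^{1/2}z_j$ for $j\in S$, and $z_j$ otherwise. Its covariance matrix has spectral norm at most $(1+\theta\sqrt p)^2\le2$. Its graph is a star, with $\Theta_{1j}=-\theta'$ and $\Theta_{jj}\ge1$ for $j\in S$. Also $\Theta_{11}=1+D\le2$, where
$$D=\frac{p\theta^2}{1-\theta^2}\ge\frac1{50}\Big(\frac{\tau\log n}m\Big)^{1/2}.$$

Take the factors $p^{-1/2}e_1-\theta'p^{1/2}e_j$ for $j\in S$. The remainder is diagonal and nonnegative. The load of variable $1$ is at most
$$2(\Theta_{11}+p^2\theta'^2)\le4+4\tau/25\le\tau,$$
and every other load is at most two. So these models, like $\Theta=I$, belong to $\mathcal W_2(\tau)$.

Let $f_S$ be the one-sample likelihood ratio with respect to $\mathcal N(0,I)$, and let $t=|S\cap S'|$. Integrating first over the coordinates other than the first gives
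$$\mathbb E_I[f_Sf_{S'}]=(1-\theta^4)^{-t/2}\Big(1-\frac{2t\theta^2}{1+\theta^2}\Big)^{-1/2}\le e^{3t\theta^2}.$$
For independent uniform $S,S'$, the variable $t$ is hypergeometric. Its exponential moments are at most those of the corresponding binomial (Hoeffding 1963, Theorem 4). The likelihood ratio of the $m$-sample mixture therefore has second moment at most
$$\mathbb Ee^{3mt\theta^2}\le\exp\Big(\frac{p^2n^{3/25}}{n-1}\Big)\le2,$$
because $p^2\le n^{2/3}$ and $n\ge64$.

The mixture is thus within total variation distance $1/2$ of the law under $\Theta=I$. On the event $L<D/4$, comparing $\hat\Theta_{11}$ with $1+D/2$ distinguishes the two correctly. Hence $L\ge D/4$ with probability at least $1/4$ under one of the models. □
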